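# Backward Induction in Matrix Multiplication Time: High-Accuracy Finite-Horizon Planning, and Its Application to Optimal Stopping and Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward induction solves a Markov decision process with $S$ states, $A$ actions, horizon $H$ and a fixed transition matrix in time $O(S^2AH)$. Its $H$ matrix–vector products depend on one another, and the known general ways to avoid their cost take time polynomial in the inverse accuracy. We give a randomized algorithm, BATON (BAtched Table with ONline corrections), that replaces them by logarithmically many matrix–matrix products. Up to polylogarithmic factors, including the dependence on accuracy, its running time is (i) almost linear in the input size for $H\le S^{0.321}$, (ii) that of one rectangular matrix product for $H\le\sqrt S$, which is optimal, and (iii) $S^{1.528}A$ per stage for long horizons.

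With eight samples per row and stage, the same algorithm evaluates time-dependent policies, solves optimal stopping problems, and runs nonexpansive recurrent networks. For these problems it attains matrix multiplication time at every horizon, and this is again optimal. No discounting or mixing assumption is used.

## 1 Introduction

The optimal values of a finite-horizon Markov decision process (MDP) are defined by

$$
V_H=g,\qquad Q_t=r_t+PV_{t+1},\qquad V_t(s)=\max_{a\in[A]}Q_t(s,a)\qquad(0\le t<H). \tag{1}
$$

Here $P\in\mathbb R^{SA\times S}$ is a dense transition matrix, $r_t\in\mathbb R^{SA}$ is the reward at stage $t$, and $g\in\mathbb R^S$ is the terminal reward. The task is to compute all $V_t$ and $Q_t$ to additive error $\varepsilon$, together with an $\varepsilon$-optimal policy. We require *high accuracy*: the running time may depend only polylogarithmically on $1/\varepsilon$.

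Evaluating (1) directly is backward induction (Bellman 1957). It spends $S^2AH$ operations on an input of size $S^2A+SAH$. We ask whether this can be improved by a polynomial factor.

### 1.1 Variance reduction for planning

For discounted problems the answer has been known for some time. Sidford et al. (2018a) compute $PU$ exactly for a reference vector $U$ and estimate $P(W-U)$ by sampling. They obtain high accuracy in time $\tilde O(S^2A+SA(1-\gamma)^{-3})$. Jin et al. (2024) lower the last exponent to $2$, and Graur, Sidford, and Tu (2026) study exact solution.

These methods look for a single fixed point, whereas (1) has $H$ different unknown vectors. Adding the stage to the state produces an MDP with $S^2AH$ nonzero transitions. Even a linear-time solver for that MDP would therefore not improve on backward induction.

Sampling methods can avoid reading $P$ at each stage (Sidford et al. 2018a,b; see also arXiv:2612.20059 for recent sample-optimal methods). Their cost is polynomial in $1/\varepsilon$. At the other extreme, exact finite-horizon planning with $H$ written in binary is EXPTIME-complete (Balaji et al. 2019). To our knowledge, backward induction has remained the fastest high-accuracy algorithm for general instances of (1), up to subpolynomial factors.

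### 1.2 Parallel-in-time methods

If $V_1,\dots,V_H$ were known in advance, all the products in (1) would form one matrix product. For $H\le S^{0.321}$, that product costs only $S^{2+o(1)}A$. The obstacle is that each vector is a nonlinear function of the previous product.

One can guess the whole sequence and improve it iteratively. Parareal does this by combining accurate computations across all stages with a cheap sequential correction (Lions, Maday, and Turinici 2001). Jacobi and Newton iterations have been used similarly for neural sequence models (Song et al. 2021; Lim et al. 2024). These methods aim at smaller parallel depth, and without contraction they can need as many iterations as there are stages.

Some restriction on the nonlinearity appears necessary. For Boolean recursions, Bringmann et al. (2024) conjectured that fast matrix multiplication gives no polynomial saving.

### 1.3 Our contributions

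Let $\mathsf M(l,m,n)$ be the time needed to multiply an $l\times m$ and an $m\times n$ zero–one matrix over the integers, and write $\mathsf M=\mathsf M(SA,S,H)$. We prove the following.

- **(i)** Problem (1) can be solved in time $\tilde O(\mathsf M+SAH^2)$, also with entropy regularization (Theorem 1). Splitting the horizon into blocks gives a polynomial improvement over backward induction whenever $H\ge S^{\Omega(1)}$ (Corollary 1).
- **(ii)** Planning is at least as hard as this matrix product (Proposition 1). Its complexity for $H\le\sqrt S$ is therefore $\tilde\Theta(\mathsf M)$, whatever the true exponents of matrix multiplication are.
- **(iii)** Policy evaluation, optimal stopping and nonexpansive recurrent networks have complexity $\tilde\Theta(\mathsf M)$ at every horizon (Theorem 3 and Corollary 2).

**Table 1.** Time for high-accuracy solution of finite-horizon recursions.

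| Problem | Direct recursion | BATON | Optimal for | BATON per stage, $H\ge S$ |
|---|---|---|---|---|
| MDP | $S^2AH$ | $\mathsf M+SAH^2$ | $H\le S^{1/2}$ | $S^{1.528}A$ |
| Turn-based zero-sum game | $S^2AH$ | $\mathsf M+SAH^3$ | $H\le S^{1/3}$ | $S^{1.68}A$ |
| Action values of a time-dependent policy | $S^2AH$ | $\mathsf M$ | all $H$ | $S^{1.372}A$ |
| Optimal stopping, recurrent network ($A=1$) | $S^2H$ | $\mathsf M$ | all $H$ | $S^{1.372}$ |

**Note:** Polylogarithmic factors are suppressed. The last column uses blocks of stages. The direct recursion costs $S^2A$ per stage.

For general MDPs with $H>\sqrt S$, we improve on backward induction but do not determine the optimal exponent.

BATON has the form of parareal, with a sampled matrix as the cheap solver. Its estimator is the control variate of Johnson and Zhang (2013), in the form used by Sidford et al. (2018a). Geometric convergence of repeated control variates for linear problems goes back to Halton (1962) and Munos (2006). We add the observation that all the reference products form one matrix product, and two contraction arguments that reduce the sample size per row from $\tilde O(H^2)$ to $\tilde O(H)$ and to a constant.

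## 2 Preliminaries

We treat all the problems in Table 1 through the recursion

$$
V_H=g,\qquad V_t(s)=\Psi_{t,s}\big((PV_{t+1})(s,\cdot)\big),\qquad \Psi_{t,s}:\mathbb R^A\to\mathbb R. \tag{2}
$$

Rows of $P$ are indexed by $i=(s,a)$. A *table* is a sequence $U=(U_0,\dots,U_H)$ of vectors in $\mathbb R^S$. For vectors and tables, $\|\cdot\|$ is the largest absolute entry. Squares and absolute values of vectors and matrices are entrywise, and $\Delta_A$ is the probability simplex.

The first assumption says that a stage does not amplify errors.

**Assumption 1 (Nonexpansiveness).** Every row satisfies $\sum_j|P_{ij}|\le1$, and $|\Psi_{t,s}(y)-\Psi_{t,s}(y')|\le\|y-y'\|$ for all $t,s,y,y'$.

The second fixes the computational model, a random-access machine charged for bit operations.

**Assumption 2 (Finite precision).** The entries of $P$ and $g$ are multiples of $2^{-b}$. A number $R\ge1+\|g\|+\sum_t\max_s|\Psi_{t,s}(0)|$ is known. Given $y$ with $\ell$ bits per entry, $\Psi_{t,s}(y)$ can be computed to error $2^{-\ell}$ in time $A\cdot\mathrm{poly}(\ell,b,\log(AR))$.

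Throughout, $\varepsilon,\delta\in(0,1)$, and $\tilde O$ hides polynomials in $b$ and $\log(SAHR/(\varepsilon\delta))$.

For planning we use the fact that a single player chooses the actions.

**Assumption 3 (Control).** The rows of $P$ are probability vectors, and
$$\Psi_{t,s}(y)=\max_{p\in\Delta_A}\{\langle p,y\rangle+c_{t,s}(p)\}$$
for continuous functions $c_{t,s}$.

Problem (1) has $c_{t,s}(p)=\langle p,r_t(s,\cdot)\rangle$. Adding a multiple of the entropy of $p$ gives the soft Bellman recursion. Section 4 uses the following assumption instead.

**Assumption 4 (Mean-square Lipschitzness).** There are vectors $\pi_{t,s}\in\Delta_A$ such that, for all $y,y'$,
$$|\Psi_{t,s}(y)-\Psi_{t,s}(y')|^2\le\sum_a\pi_{t,s}(a)(y_a-y'_a)^2 .$$

Finally, the multiplication time includes input and output, so $\mathsf M\ge S^2A+SAH$. A randomized multiplication routine can be made reliable by logarithmically many repetitions, and we treat it as exact. The bounds of Vassilevska Williams et al. (2024) imply

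$$
\mathsf M(n,n,n^{0.321})=n^{2+o(1)},\qquad \mathsf M(n,n,n^{0.528})=O(n^{2.056}),\qquad \mathsf M(n,n,n)=O(n^{2.372}). \tag{3}
$$

Also, $\mathsf M(SA,S,h)\le A\,\mathsf M(S,S,h)$.

## 3 Proposed Method: BATON

A *sample* from row $i$ is the linear functional that equals $x\mapsto\operatorname{sign}(P_{ij})x(j)$ with probability $|P_{ij}|$, and is zero with the remaining probability. Its value at $x$ has mean $(Px)_i$ and variance

$$\sigma_i^2(x)=(|P|x^2)_i-(Px)_i^2 .$$

Below, $\hat P$ is a random matrix whose $i$th row is the average of $N$ independent samples from row $i$.

> **Algorithm 1** BATON$(N,K,\rho)$
>
> 1. Set $U_H\leftarrow g$, and $U_t\leftarrow0$ for $t<H$.
> 2. Repeat the following *sweep* $K$ times.
>    - (a) Compute $[Y_0,\dots,Y_{H-1}]\leftarrow P\,[U_1,\dots,U_H]$ as one matrix product. Set $W_H\leftarrow g$.
>    - (b) For $t=H-1,\dots,0$:
>      - draw a fresh $\hat P$ and set $y\leftarrow Y_t+\hat P(W_{t+1}-U_{t+1})$;
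>      - for each $s$, let $W_t(s)$ be a multiple of $\rho$ within $\rho$ of $\Psi_{t,s}(y(s,\cdot))$.
>    - (c) Set $U\leftarrow W$.
> 3. Return $U$.

In all results, $N$ is a power of two, $\rho$ is the largest power of two not exceeding $\varepsilon\delta/(48SH^2)$, and

$$
K=\Big\lceil\log_2\frac{12SH^2R^2}{\varepsilon^2\delta}\Big\rceil,\qquad \iota=\ln\frac{2SAHK}{\delta}. \tag{4}
$$

### 3.1 Algorithm Description

Let $e=U-V$ and $e'=W-V$ be the errors before and after a sweep. Both vanish at stage $H$. The vector in step 2(b) is

$$
y=PW_{t+1}+\zeta_t,\qquad \zeta_t=(\hat P-P)(e'_{t+1}-e_{t+1}). \tag{5}
$$

Thus a sweep runs the true recursion with noise proportional to the change in the table.

Bounding each $\zeta_t$ separately gives total noise of order $H/\sqrt N$ times the error. Contraction then requires $N\approx H^2$. The law of total variance usually saves a factor $H$ in such calculations (Azar, Munos, and Kappen 2013), but it applies to value functions. An arbitrary error table can have variance of order $\|e\|^2$ at every stage.

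The error produced by a sweep has more structure. Under Assumption 3, it is itself the optimal value function of a control problem. To use this, define

$$
\mathrm{gap}_t(s,p)=V_t(s)-\langle p,(PV_{t+1})(s,\cdot)\rangle-c_{t,s}(p)\ \ge0 .
$$

A policy $\pi$ assigns a vector $p_{u,s}\in\Delta_A$ to every stage and state. Let $\mathbb E^\pi_{t,s}$ denote expectation over its trajectory $(s_u,a_u)_{u=t}^{H-1}$ under $P$, started at $s_t=s$. Its suboptimality is

$$\Gamma^\pi_{t,s}=\mathbb E^\pi_{t,s}\sum_{u=t}^{H-1}\mathrm{gap}_u(s_u,p_{u,s_u}).$$

We measure a table $e$ by $\Phi(e)$, the smallest $B\ge\|e\|$ such that

$$
\mathbb E^\pi_{t,s}\sum_{u=t}^{H-1}\sigma^2_{(s_u,a_u)}(e_{u+1})\ \le\ B^2+B\,\Gamma^\pi_{t,s}\qquad\text{for all }\pi,t,s. \tag{6}
$$

The minimum exists, and $\|e\|\le\Phi(e)\le\sqrt H\|e\|$. Condition (6) lets a policy encounter large variance only if the policy is correspondingly suboptimal.

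**Lemma 1.** *Suppose Assumption 3 holds and $N\ge4608H\iota$. With probability at least $1-\delta$, every sweep satisfies*
$$\Phi(e')\le\tfrac12\Phi(e)+12H\rho .$$

**Efficient implementation.** After one pass to compute prefix sums of $|P|$, a sample takes $b$ random bits and a binary search. Rounding keeps the numbers short, so step 2(a) can be performed exactly over the integers.

**Lemma 2.** *Under Assumptions 1 and 2, Algorithm 1 with $N=\tilde O(H^2)$ takes time $\tilde O(\mathsf M+SAHN)$.*

### 3.2 Convergence guarantee

The two lemmas give the main result.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $N=\Theta(H\iota)$ returns a table with $\|U-V\|\le\varepsilon$, with probability at least $1-\delta$, in time*
$$\tilde O\big(\mathsf M(SA,S,H)+SAH^2\big).$$
*For problem (1), the same time suffices to compute all $Q_t$ to error $\varepsilon$ and a deterministic policy that is $\varepsilon$-optimal from every state and stage.*

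**Corollary 1.** *The same outputs can be computed in time*

- *$\tilde O(S^{2+o(1)}A)$ if $H\le S^{0.321}$;*
- *$\tilde O(\mathsf M)$ if $H\le\sqrt S$;*
- *$\tilde O(S^{2.056}A+S^{1.528}AH)$ for every $H$.*

The next proposition shows that the matrix product cannot be avoided.

**Proposition 1.** *Each of the following reductions takes time $\tilde O(S^2A+SAH)$.*

*(i) Multiplying zero–one matrices of sizes $SA\times S$ and $S\times H$ reduces to computing, to error $1/(5S)$, the action values of an MDP with $2S+1$ states, $A$ actions and horizon $H+1$. These action values are the same for every policy.*

*(ii) Let $H\le S$ and $A\ge2$. The same product reduces to computing, to error $1/(20S^2)$, the action values of an MDP with $O(S)$ states, $A$ actions, horizon $H+O(\log S)$ and only a terminal reward. Triangle detection in a tripartite graph with parts of sizes $SA$, $S$ and $H$ reduces to computing a single optimal value of such an MDP to the same error.*

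Part (i) matches Corollary 1 for $H\le\sqrt S$. Part (ii) shows that the difficulty does not come from time-dependent rewards. It also shows that a polynomial saving, even for a single value, yields a subcubic algorithm for triangle detection.

**Zero-sum Markov games.** When some states maximize and others minimize, the proof of Lemma 1 no longer applies. The stagewise bound still does.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $N=\Theta(H^2\iota)$ returns a table with $\|U-V\|\le\varepsilon$, with probability at least $1-\delta$, in time $\tilde O(\mathsf M+SAH^3)$. With blocks of stages, the time is $\tilde O(S^{2+o(1)}A+S^{1.68}AH)$.*

This covers turn-based games. For simultaneous moves, $[A]$ is the set of joint actions and $\Psi_{t,s}$ is the value of a matrix game. Assumption 1 holds, and one adds the time for solving $\tilde O(SH)$ such games.

## 4 Application to Optimal Stopping and Recurrent Networks

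The sample size in Theorem 1 grows with $H$ because a controller can select a favorable sampling error at every stage. Assumption 4 rules this out. It covers the following problems.

- **Policy evaluation.** For a time-dependent randomized policy $\pi$, take $\Psi_{t,s}(y)=\langle\pi_{t,s},r_t(s,\cdot)+y\rangle$. The induced transition matrix changes with $t$, so repeated squaring does not apply.
- **Optimal stopping.** With stopping payoff $z_t$, take $A=1$ and $\Psi_{t,s}(y)=\max\{z_t(s),r_t(s)+y\}$.
- **Recurrent networks.** Consider $x_{t+1}=\phi(Px_t+u_t)$ with given inputs $u_t$. Here $\phi$ is an entrywise $1$-Lipschitz activation such as ReLU or $\tanh$, and $P$ is a signed matrix whose absolute row sums are at most one. This is (2) with $A=1$ and time reversed.

### 4.1 Convergence guarantee

**Theorem 3.** *Under Assumptions 1, 2 and 4, Algorithm 1 with $N=8$ returns a table with $\|U-V\|\le\varepsilon$, with probability at least $1-\delta$, in time $\tilde O(\mathsf M)$.*

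The reason is that averaging over a row decreases the second moment of the error by exactly its variance. Sampling puts back only a fraction of that variance. Rows that are hard to sample are thus the rows that remove the most error.

**Corollary 2.** *For every horizon, computing the action values of a given policy has complexity $\tilde\Theta(\mathsf M(SA,S,H))$. Computing all values of an optimal stopping problem, or all hidden states of a ReLU network as above, has complexity $\tilde\Theta(\mathsf M(S,S,H))$. The lower bounds hold for $\varepsilon\le1/(5S)$.*

In particular, such a network with $S$ hidden units can be run on one sequence of length $H\ge S$ in amortized time $\tilde O(S^{1.372})$ per input. This is consistent with the conjecture of Bringmann et al. (2024). Encoding Boolean reachability by probabilities can produce values as small as $S^{-H}$, and our guarantee is additive.

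## 5 Conclusion

High-accuracy finite-horizon planning with a dense transition matrix can be done polynomially faster than backward induction. Its complexity is that of one rectangular matrix product when $H\le\sqrt S$. For policy evaluation, optimal stopping and nonexpansive recurrent networks, this holds at every horizon.

The savings are asymptotic and rely on fast matrix multiplication. For general MDPs with long horizons, a gap remains between our cost of $S^{1.528}A$ per stage and the cost of the matrix product, which is at most $S^{1.372}A$ per stage.

## References

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the complexity of value iteration. *ICALP*.

Bellman, R. 1957. *Dynamic Programming*. Princeton University Press.

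Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Bringmann, K.; Grønlund, A.; Künnemann, M.; and Larsen, K. G. 2024. The NFA acceptance hypothesis: Non-combinatorial and dynamic lower bounds. *ITCS*.

Graur, A.; Sidford, A.; and Tu, T.-W. 2026. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.

Halton, J. H. 1962. Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society* 58.

Jin, Y.; Karmarkar, I.; Sidford, A.; and Wang, J. 2024. Truncated variance reduced value iteration. arXiv:2405.12952.

Johnson, R.; and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Lim, Y. H.; Zhu, Q.; Selfridge, J.; and Kasim, M. F. 2024. Parallelizing non-linear sequential models over the sequence length. *ICLR*.

Lions, J.-L.; Maday, Y.; and Turinici, G. 2001. Résolution d'EDP par un schéma en temps «pararéel». *Comptes Rendus de l'Académie des Sciences, Série I* 332.

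Munos, R. 2006. Geometric variance reduction in Markov chains: Application to value function and gradient estimation. *JMLR* 7.

*Optimal model-free sample complexity for time-homogeneous MDPs.* 2026. arXiv:2612.20059.

Sidford, A.; Wang, M.; Wu, X.; and Ye, Y. 2018a. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.

Sidford, A.; Wang, M.; Wu, X.; Yang, L. F.; and Ye, Y. 2018b. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

Song, Y.; Meng, C.; Liao, R.; and Ermon, S. 2021. Accelerating feedforward computation via parallel nonlinear equation solving. *ICML*.

Vassilevska Williams, V.; Xu, Y.; Xu, Z.; and Zhou, R. 2024. New bounds for matrix multiplication: From alpha to omega. *SODA*.

Zhang, Z.; Ji, X.; and Du, S. S. 2021. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

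## Appendix A: Tools

### A.1 Concentration Inequalities

Fix $x\in\mathbb R^S$, a row $i$, and $\iota>0$. The value of a sample at $x$ lies in $[-\|x\|,\|x\|]$. By the inequalities of Hoeffding and Bernstein (Boucheron, Lugosi, and Massart 2013, Chapter 2), each of the following holds with probability at least $1-2\exp(-\iota)$:

$$
|((\hat P-P)x)_i|\le\|x\|\sqrt{2\iota/N}, \tag{7}
$$

$$
|((\hat P-P)x)_i|\le\sigma_i(x)\sqrt{2\iota/N}+\frac{4\iota}{3N}\|x\|. \tag{8}
$$

In Algorithm 1, the vector $x=W_{t+1}-U_{t+1}$ is determined before $\hat P$ is drawn. Condition on the past and take a union bound. With $\iota$ as in (4), either chosen inequality then holds for all rows, stages and sweeps with probability at least $1-\delta$.

Since $\sigma_i(x)$ is the standard deviation of a random linear function of $x$, it satisfies $\sigma_i(x-x')\le\sigma_i(x)+\sigma_i(x')$. Also $\sigma_i(x)\le\|x\|$.

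### A.2 Splitting the Horizon

Assumption 1 gives $\|V\|\le R-1$. In particular, the initial error of Algorithm 1 is at most $R$.

**Lemma 3.** *Under Assumptions 1 and 2, suppose that every run of at most $h$ consecutive stages, with any terminal vector of norm at most $R$, can be solved to high accuracy in time $\tilde O(T)$. Then (2) can be solved in time $\tilde O(\lceil H/h\rceil T)$.*

*Proof.* Solve the blocks from last to first, each with error $\varepsilon/H$ and failure probability $\delta/H$. Use the first vector computed in one block as the terminal vector of the preceding block. Stop if its norm exceeds $R$, so that $2R$ is always a valid bound in Assumption 2.

Each stage is nonexpansive, so the errors of the blocks add up to at most $\varepsilon$. If no block fails, every computed vector has norm at most $R-1+\varepsilon$, and the procedure does not stop early. ∎

## Appendix B: Missing Proofs for BATON

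### B.1 Contraction of the Error (Proof of Lemma 1)

We begin with a deterministic statement. Its last step telescopes squared values, as in the variance bounds of Zhang, Ji, and Du (2021).

**Lemma 4.** *Under Assumption 3, let $\xi_t\in\mathbb R^{SA}$ be arbitrary, and define*
$$W_H=g,\qquad W_t(s)=\Psi_{t,s}\big((PW_{t+1}+\xi_t)(s,\cdot)\big).$$
*Suppose that $\beta\ge0$ satisfies*
$$
\mathbb E^\pi_{t,s}\sum_{u=t}^{H-1}|\xi_u(s_u,a_u)|\le\beta+\Gamma^\pi_{t,s}\qquad\text{for all }\pi,t,s. \tag{9}
$$
*Then $\Phi(W-V)\le8\beta$.*

*Proof.* Put $e'=W-V$. Subtracting $V_t(s)$ from the definition of $W_t(s)$ gives

$$
e'_t(s)=\max_{p\in\Delta_A}\Big\{\big\langle p,(Pe'_{t+1}+\xi_t)(s,\cdot)\big\rangle-\mathrm{gap}_t(s,p)\Big\},\qquad e'_H=0. \tag{10}
$$

By backward induction,

$$
e'_t(s)=\max_\pi\Big\{\mathbb E^\pi_{t,s}\sum_u\xi_u(s_u,a_u)-\Gamma^\pi_{t,s}\Big\}.
$$

Every term in this maximum is at most $\beta$ by (9). A policy attaining the maxima in (2) has $\Gamma^\pi_{t,s}=0$, so its term is at least $-\beta$. Hence $\|e'\|\le\beta$.

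Now fix $\pi,t,s$, and abbreviate $\mathbb E=\mathbb E^\pi_{t,s}$ and $\Gamma=\Gamma^\pi_{t,s}$. For each state $j$, define

$$
m_u(j)=\langle p_{u,j},(Pe'_{u+1})(j,\cdot)\rangle,\qquad d_u(j)=e'_u(j)-m_u(j).
$$

The sum of the $d_u$ telescopes, so $\mathbb E\sum_ud_u(s_u)=e'_t(s)\le\beta$. By (10),

$$
\max\{-d_u(j),0\}\le\langle p_{u,j},|\xi_u|(j,\cdot)\rangle+\mathrm{gap}_u(j,p_{u,j}).
$$

Using $|d|=d+2\max\{-d,0\}$ and (9), we obtain

$$
\mathbb E\sum_u|d_u(s_u)|\le\beta+2(\beta+\Gamma)+2\Gamma=3\beta+4\Gamma. \tag{11}
$$

Next, Jensen's inequality and $e'_u(j)^2-m_u(j)^2\le2\beta|d_u(j)|$ give

$$
\begin{aligned}
\sum_ap_{u,j}(a)\,\sigma^2_{(j,a)}(e'_{u+1})
&\le\big\langle p_{u,j},(P(e'_{u+1})^2)(j,\cdot)\big\rangle-m_u(j)^2\\
&\le\big\langle p_{u,j},(P(e'_{u+1})^2)(j,\cdot)\big\rangle-e'_u(j)^2+2\beta|d_u(j)|.
\end{aligned}
$$

Set $j=s_u$, take expectations, and sum over $u$. The first two terms telescope to $-e'_t(s)^2\le0$. By (11),

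$$
\mathbb E\sum_u\sigma^2_{(s_u,a_u)}(e'_{u+1})\le6\beta^2+8\beta\Gamma\le(8\beta)^2+8\beta\Gamma .
$$

This is (6) with $B=8\beta$. ∎

*Proof of Lemma 1.* Work on the event that (8) holds throughout the run. The rest of the argument is deterministic, so it also covers policies that depend on the samples.

Fix a sweep and put $B=\Phi(e)$ and $B'=\Phi(e')$. Both are finite. Let $\theta_t(s)\in[-\rho,\rho]$ be the rounding error in $W_t(s)$. Adding a constant to all arguments of $\Psi_{t,s}$ adds that constant to its value. By (5), $W$ therefore has the form in Lemma 4 with $\xi_t(s,a)=\zeta_t(s,a)+\theta_t(s)$. From (8),

$$
|\xi_u(i)|\le\sqrt{2\iota/N}\,\big(\sigma_i(e_{u+1})+\sigma_i(e'_{u+1})\big)+\frac{4\iota}{3N}(B+B')+\rho. \tag{12}
$$

Fix $\pi,t,s$, with the same abbreviations as above. Cauchy–Schwarz and (6) give

$$
\mathbb E\sum_u\sigma_{(s_u,a_u)}(e_{u+1})\le\sqrt{H(B^2+B\Gamma)}\le\sqrt H\,(B+\Gamma/2).
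$$

The same bound holds for $e'$ with $B'$ in place of $B$. Put $\eta=\sqrt{2H\iota/N}\le1/48$. Summing (12) along the trajectory yields

$$
\mathbb E\sum_u|\xi_u(s_u,a_u)|\le\eta(B+B'+\Gamma)+\tfrac23\eta^2(B+B')+H\rho .
$$

Thus (9) holds with $\beta=2\eta(B+B')+H\rho$. Lemma 4 gives

$$B'\le\tfrac13(B+B')+8H\rho,$$

which rearranges to $B'\le\tfrac12B+12H\rho$. ∎

### B.2 Running Time (Proof of Lemma 2)

The absolute row sums of both $P$ and $\hat P$ are at most one. Hence, for every outcome of the sampling,

$$
\|W_t\|\le\max_s|\Psi_{t,s}(0)|+\|W_{t+1}\|+2\|U\|+\rho .
$$

Since $H\rho\le1$, this gives $\|W\|\le R+2H\|U\|$. All tables in the run therefore have norm at most $(2H+1)^KR$. Their entries are multiples of $\min\{\rho,2^{-b}\}$, so they have $\tilde O(1)$ bits. The same is true of $y$, because $N$ is a power of two.

Splitting $P$ and $U$ by sign and by binary digit reduces step 2(a) to $\tilde O(1)$ products of zero–one matrices. Step 2(b) uses $SAHN$ samples, each costing $\tilde O(1)$, and $SH$ evaluations of the functions $\Psi_{t,s}$. The prefix sums cost $\tilde O(S^2A)$, and there are $K=\tilde O(1)$ sweeps. ∎

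### B.3 Planning (Proofs of Theorem 1 and Corollary 1)

Initially $\Phi(e)\le\sqrt HR$. By Lemma 1 and the choice of $K$ and $\rho$, the output satisfies

$$
\|U-V\|\le\Phi(U-V)\le2^{-K}\sqrt HR+24H\rho\le\varepsilon .
$$

Lemma 2 gives the running time.

For problem (1), run the algorithm with accuracy $\varepsilon/(2H)$. One further matrix product gives $\hat Q_t=r_t+PU_{t+1}$ for all $t$, with $\|\hat Q_t-Q_t\|\le\varepsilon/(2H)$. An action maximizing $\hat Q_t(s,\cdot)$ has gap at most $\varepsilon/H$. The resulting policy has $\Gamma^\pi_{t,s}\le\varepsilon$ for all $t,s$. This proves Theorem 1.

If $H\le\sqrt S$, then $SAH^2\le S^2A\le\mathsf M$. Together with (3), this proves the first two bounds of Corollary 1. For the third, apply Lemma 3 with $h=\lfloor S^{0.528}\rfloor$. By (3), each block costs $\tilde O(S^{2.056}A)$, and there are $O(1+H/S^{0.528})$ blocks. ∎

### B.4 Games (Proof of Theorem 2)

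Take $N\ge18H^2\iota$ and work on the event that (7) holds throughout. By Assumption 1 and (5),

$$
\|e'_t\|\le\|e'_{t+1}\|+\|\zeta_t\|+\rho\le\|e'_{t+1}\|+\frac{\|e\|+\|e'\|}{3H}+\rho .
$$

Summing over stages gives $\|e'\|\le\frac13(\|e\|+\|e'\|)+H\rho$, that is, $\|e'\|\le\frac12\|e\|+\frac32H\rho$. After $K$ sweeps the error is at most $2^{-K}R+3H\rho\le\varepsilon$. Lemma 2 gives the first time bound.

For the second, apply Lemma 3 with $h=\lfloor S^{0.321}\rfloor$. Since $h^3\le S$, each block costs $\tilde O(S^{2+o(1)}A)$ by (3). ∎

## Appendix C: Missing Proofs for the Applications

### C.1 Constant Sample Size (Proof of Theorem 3)

Let $\kappa=1+1/H$. Define deterministic weights, used only in the analysis, by

$$
\mu_0(s)=1,\qquad w_t(s,a)=\kappa\,\mu_t(s)\,\pi_{t,s}(a),\qquad \mu_{t+1}(j)=1+\sum_iw_t(i)|P_{ij}| .
$$

We have $\|w_t\|_1=\kappa\|\mu_t\|_1$ and $\|\mu_{t+1}\|_1\le S+\kappa\|\mu_t\|_1$. Since $\kappa^H\le3$,

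$$
\sum_{t<H}\|\mu_t\|_1\le\sum_{t<H}\|w_t\|_1\le3SH^2. \tag{13}
$$

For a table $e$, put

$$
\mathcal E(e)=\sum_{t<H}\sum_iw_t(i)\,\sigma_i^2(e_{t+1}),\qquad \mathcal L(e)=\sum_{t<H}\|e_t\|_2^2+\tfrac34\mathcal E(e).
$$

Consider one sweep, conditioned on its input table $U$. We use Assumption 4, identity (5), and the inequality $(x+\theta)^2\le\kappa x^2+2H\theta^2$ for the rounding error. They give

$$
e'_t(s)^2\le\kappa\sum_a\pi_{t,s}(a)\big((Pe'_{t+1})(s,a)+\zeta_t(s,a)\big)^2+2H\rho^2. \tag{14}
$$

Given all earlier draws, $\zeta_t(i)$ has mean zero and variance

$$
\tfrac18\sigma_i^2(e'_{t+1}-e_{t+1})\le\tfrac14\sigma_i^2(e'_{t+1})+\tfrac14\sigma_i^2(e_{t+1}).
$$

Moreover, $(Pe'_{t+1})_i^2=(|P|(e'_{t+1})^2)_i-\sigma_i^2(e'_{t+1})$. Multiply (14) by $\mu_t(s)$, sum over $s$, and take expectations. By the definition of $\mu_{t+1}$,

$$
\begin{aligned}
\mathbb E\langle\mu_t,(e'_t)^2\rangle\le{}&\mathbb E\langle\mu_{t+1}-\mathbf 1,(e'_{t+1})^2\rangle+2H\rho^2\|\mu_t\|_1\\
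&+\sum_iw_t(i)\Big(\tfrac14\sigma_i^2(e_{t+1})-\tfrac34\mathbb E\,\sigma_i^2(e'_{t+1})\Big).
\end{aligned}
$$

Sum over $t<H$, using $\mu_0=\mathbf 1$, $e'_H=0$ and (13). This yields

$$
\mathbb E\,\mathcal L(e')\le\tfrac14\mathcal E(e)+6SH^3\rho^2\le\tfrac13\mathcal L(e)+6SH^3\rho^2 .
$$

The initial error has norm at most $R$, so its value of $\mathcal L$ is at most $4SH^2R^2$ by (13). After $K$ sweeps,

$$
\mathbb E\|U-V\|^2\le\mathbb E\,\mathcal L(U-V)\le3^{-K}\cdot4SH^2R^2+9SH^3\rho^2\le\varepsilon^2\delta .
$$

Markov's inequality gives the accuracy claim. Lemma 2 with $N=8$ gives time $\tilde O(\mathsf M+SAH)=\tilde O(\mathsf M)$. ∎

### C.2 Optimality (Proof of Corollary 2)

Policy evaluation satisfies Assumption 4 by Jensen's inequality. When $A=1$, every $1$-Lipschitz $\Psi_{t,s}$ satisfies it. Theorem 3 therefore gives the upper bounds, with one further product for the action values.

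Proposition 1(i) gives the lower bound for policy evaluation. For $A=1$, its instance is a linear recursion with nonnegative coefficients and rewards, whose state values equal its action values. Taking a maximum with zero does not change this recursion. It is thus also an optimal stopping problem with stopping payoff zero, and a ReLU network. ∎

## Appendix D: Lower bound

*Proof of Proposition 1.* Let $X\in\{0,1\}^{SA\times S}$ and $Z\in\{0,1\}^{S\times H}$. Let $q$ be the power of two with $S<q\le2S$.

Both constructions have $S$ *row states*, whose state–action pairs index the rows of $X$, together with $S$ *column states* and an absorbing sink. Unassigned probability goes to the sink, and unspecified rewards are zero. States with fewer than $A$ specified actions repeat one of them.

**Part (i).** Pair $i$ moves to column state $j$ with probability $X_{ij}/q$. Column state $j$ pays $Z_{jk}$ at stage $k\in[H]$ and always moves to the sink. With horizon $H+1$, every policy has

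$$Q_{k-1}(i)=(XZ)_{ik}/q .$$

Multiplying an estimate with error $1/(5S)$ by $q$ and rounding recovers $(XZ)_{ik}$.

**Part (ii).** Let $C\in\{0,1\}^{SA\times H}$ be a third matrix. Put $d=\lceil\log_2S\rceil$, and take horizon $H'=H+d+2$.

Add a deterministic chain $c_1\to c_2\to\dots\to c_{H'}\to\text{sink}$. The only nonzero reward is the terminal reward $g(c_{H'})=1$. Thus $V_t(c_l)=\mathbf 1[l=t]$.

Column state $j$ moves to $c_{k+d+2}$ with probability $Z_{jk}/q$, for each $k\in[H]$. Pair $i$ moves to column state $j$ with probability $X_{ij}/(2q)$, and to $c_{k+d+1}$ with probability $C_{ik}/(2q)$. These probabilities sum to at most one because $H\le S<q$. It follows that

$$
Q_{k+d}(i)=\frac{(XZ)_{ik}+q\,C_{ik}}{2q^2}\qquad(k\in[H]), \tag{15}
$$

and $Q_t(i)=0$ at all other stages. Since $2q^2/(20S^2)<1/2$, an estimate with error $1/(20S^2)$ determines the integer numerator. Taking $C=0$ recovers $XZ$.For triangle detection, let $X$, $Z$ and $C$ be the three biadjacency matrices of the graph. Add a start state $s_0$ that can either stay in place or enter a binary tree of deterministic choices. The tree has depth $d$, and its leaves are the row states, repeated if necessary. The MDP still has $O(S)$ states.

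From $s_0$, the controller can select any pair $i$ at any stage $k+d$ with $k\in[H]$. By (15),

$$
2q^2V_0(s_0)=\max_{i,k}\big\{(XZ)_{ik}+q\,C_{ik}\big\}.
$$

As $(XZ)_{ik}\le S<q$, this integer exceeds $q$ exactly when some $i,k$ satisfy $C_{ik}=1$ and $(XZ)_{ik}\ge1$. That is the condition for the graph to contain a triangle. ∎
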